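# On the Minima of the Total Range Criterion Under Weak Source Correlation: One-Way Leakage and Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**—Symmetrically orthogonalized Bounded Component Analysis (BCA) algorithms whiten the mixtures and then minimize the total output range. If the sources are slightly correlated, in the population or in the sample used for whitening, perfect separators are infeasible. This article determines what replaces them. For sufficiently weak, nondegenerate correlation, all global minima and all local minima near a perfect separator have one-way leakage: exactly one of the two crosstalk coefficients between any two real sources is zero. For complex sources this holds for real and imaginary parts separately. The minima are therefore indexed by tournaments. Well separated crest factors leave only the Gram–Schmidt solution near each separator. For $p$ real sources in this regime with comparable crest factors, the largest possible number of local minima near one separator is $2^{p(p-1)/2}p^{-p/2+o(p)}$. For independent finite alphabet sources (proper, if complex) under sample whitening, the crosstalk at the minima near a separator is asymptotically twice the least that whitening permits.

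**Index Terms**—Bounded component analysis, correlated sources, local minima, prewhitening, tournaments.

## I. INTRODUCTION

The range of a separator output has served as a Blind Source Separation criterion since the work of Pham [1] and Vrins et al. [2]. Cruces showed that, for bounded sources, a product condition on the support can take the place of independence [3].

Within this framework, Erdogan studied the minimization of the total output range over unitary separators acting on whitened mixtures [4]. He proved that the global minima are the perfect separators when the sources are uncorrelated. He also identified stationary points that the resulting algorithm shares with kurtosis maximization.

More is known about related criteria. Range criteria with a determinant term in place of whitening have no spurious local optima [5], [7], and they can separate correlated sources [6]. The fourth-power criterion on the orthogonal group has no spurious local maxima [8], [9]. For the entrywise $\ell_1$ norm on that group, local maxima were studied in [10]. Frerix and Bruna used concavity along plane rotations to show that its local minima must contain zeros [11]. In all these settings, perfect separators are feasible.

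The adaptive algorithm of [4], however, whitens with the *sample* covariance. Source samples are rarely exactly uncorrelated, so its search space typically contains no perfect separator. Cardoso derived a lower bound on the resulting crosstalk for all orthogonal algorithms [12], and the error of FastICA is known precisely [13]. That error analysis linearizes a smooth estimating equation, and the total range is not smooth at a separator.

In this article, we ask what becomes of a perfect separator under weak correlation. A nondegenerate optimum of a smooth criterion would simply move a little. We show that the total range behaves differently:

- Under a nondegeneracy condition, every nearby local minimum has the zero pattern of a tournament, or of two tournaments in the complex case. An explicit test decides, up to a second order margin, which patterns occur (Theorem 1).
- Well separated crest factors give a single minimum, which recovers one source exactly (Theorem 2).
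- For equal crest factors, weak negative equicorrelation gives exactly $p!$ minima, which place the sources on a line. Weak positive equicorrelation gives far more, and for odd $p$ the global ones place the sources on a circle (Theorem 3).
- For real sources under the hypotheses of Theorem 1, the worst case count is $2^{p(p-1)/2}p^{-p/2+o(p)}$ (Theorem 4).
- For independent finite alphabet sources, sample whitening leads to an asymptotic loss of exactly a factor of two (3 dB) against Cardoso's bound (Theorem 5).

The closest earlier idea is the concavity argument of [11]. We replace plane rotations by curves that preserve all existing zeros, which yields the entire zero pattern.

Section II gives the setup, and Section III proves the structure theorem. Section IV derives its consequences, and Section V concludes. The two longer combinatorial proofs are in the Appendix.

*Notation:* The imaginary unit is $\iota$, and $\mathbf 1$ is the all-ones vector. We write $\|X\|_1=\sum_{ij}(|\mathrm{Re}X_{ij}|+|\mathrm{Im}X_{ij}|)$, and $\|X\|_\infty$ is the largest of these absolute values. Then $\|XY\|_1\le\|X\|_1\|Y\|_1$ and $\|XY\|_\infty\le\|X\|_1\|Y\|_\infty$. Also $\langle X,Y\rangle=\mathrm{Re}\,\mathrm{tr}\,X^HY$ and $\mathrm{csign}\,z=\mathrm{sign}\,\mathrm{Re}\,z+\iota\,\mathrm{sign}\,\mathrm{Im}\,z$. A local minimum is *sharp* if the cost grows at least linearly with the distance from it among nearby feasible points.

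## II. WEAKLY CORRELATED SOURCE SEPARATION SETUP

There are $p\ge2$ real or complex sources $s$, mixed without noise by a matrix of full column rank. As in [4], the convex hull of the support is a box in the real coordinates of $s$. In the adaptive case, the data window contains the corners of this box. Let $r_j>0$ be the range of source $j$, or the sum of its real and imaginary ranges if it is complex.

Let $R$ be the source covariance, population or sample, that underlies the whitening. As the unitary separator varies, the overall source-to-output map $G$ runs through all solutions of $GRG^H=I$, or equivalently $G^HG=R^{-1}$. The total range is $\sum_jr_j\|G_{:,j}\|_1$ [4].

Let $D$ be diagonal with $D_{jj}=\sqrt{(R^{-1})_{jj}}$, and define
$$V=GD^{-1},\qquad I+B=D^{-1}R^{-1}D^{-1},\qquad c_j=r_jD_{jj}.$$
The problem becomes
$$\text{minimize } J(V)=\sum_jc_j\|V_{:,j}\|_1\quad\text{over}\quad\mathcal M=\{V:V^HV=I+B\}.\tag{1}$$

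The Hermitian matrix $B$ has zero diagonal, and its other entries are the negated partial correlations. We measure the correlation by $\varepsilon=\|B\|_1$. We call $c_j$ the *crest factor* of source $j$. Only the ratios of the $c_j$ matter, and we scale them so that $\kappa^{-1}\le c_j\le\kappa$ for some $\kappa\ge1$.

A perfect separator $P$ is a permutation matrix with its nonzero entries replaced by $\pm1$, or also $\pm\iota$ in the complex case. Problem (1) is invariant under $V\mapsto PV$. It therefore suffices to study the neighborhood
$$\mathcal N=\{V\in\mathcal M:\|V-I\|_1<\delta\}$$
of the separator $I$, where $\delta$ is fixed in Theorem 1.

## III. LOCAL MINIMA OF THE TOTAL RANGE AS TOURNAMENTS

A *slot* is a triple $a=(i,j,u)$ with $i\ne j$ and $u\in\{\mathrm{Re},\mathrm{Im}\}$. For real sources only $u=\mathrm{Re}$ is used. We write $X_a=u(X_{ij})$ and $\bar a=(j,i,u)$. The matrix $E_a$ has the value 1 in slot $a$ and zeros elsewhere.

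An *orientation* $T$ contains exactly one slot from each pair $\{a,\bar a\}$. For real sources, $T$ is a tournament, and an arc $i\to j$ will mean that output $i$ contains some of source $j$. For complex sources, $T$ is a pair of tournaments.

Let $L_T$ be the real vector space of matrices that have a real diagonal and vanish in the slots outside $T$. For Hermitian $M$, let $\pi_TM\in L_T$ be obtained by keeping the slots in $T$ and halving the diagonal. Thus $\pi_T$ inverts the map $Y\mapsto Y+Y^H$ on $L_T$, and $\|\pi_TM\|_1=\frac12\|M\|_1$.

**Lemma 1:** If $\varepsilon\le1/2$, there is exactly one $V_T\in\mathcal M\cap L_T$ with $\|V_T-I\|_1\le1/2$. It satisfies
$$\|V_T-I\|_1\le\varepsilon,\qquad\|V_T-I-\pi_TB\|_1\le\varepsilon^2/2.$$

*Proof:* For $X\in L_T$, the condition $I+X\in\mathcal M$ reads $X=\pi_T(B-X^HX)$. The right side maps the ball $\|X\|_1\le1/2$ into itself with Lipschitz constant $1/2$. Its fixed point obeys $\|X\|_1\le\varepsilon/2+\|X\|_1/4$, and both bounds follow. ∎

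For a transitive tournament, $V_T$ is a Cholesky factor in the corresponding order.

Put $\sigma_a=\mathrm{sign}\,B_a$. Define $\Lambda_{jj}=c_j$ and $\Lambda_{ij}=\min(c_i,c_j)\,\mathrm{csign}\,B_{ij}$ for $i\neq j$. The *margin* of $a=(i,j,u)$ is
$$h_a(T)=c_i-c_j+\sigma_a\big((\pi_TB)\Lambda\big)_a-\sigma_{\bar a}\big((\pi_TB)\Lambda\big)_{\bar a}.\tag{2}$$

**Theorem 1:** There are positive constants $\delta,K,\varepsilon_0$, depending on $\kappa$ but not on $p$, such that the following holds for $\varepsilon\le\varepsilon_0$.

(a) Every local minimum in $\mathcal N$ satisfies $\|V-I\|_1\le K\varepsilon$. Every global minimum lies in $P\mathcal N$ for some perfect separator $P$.

Suppose also that the correlation is nondegenerate, in the sense that
$$|B_a|>K\varepsilon^2\quad\text{for every slot }a.\tag{3}$$

(b) Every local minimum in $\mathcal N$ is sharp and equals $V_T$ for exactly one orientation $T$. Its nonzero slots are exactly those in $T$.

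(c) The matrix $V_T$ is a local minimum if $h_a(T)>K\varepsilon^2$ for all $a\in T$. It is not a local minimum if $h_a(T)<-K\varepsilon^2$ for some $a\in T$.

Condition (3) holds for $R=I+tC$ and all small $t\neq0$, provided that no slot of $C$ vanishes.

*Proof:* Implied constants depend only on $\kappa$. We choose $\delta$ first, then $K$, then $\varepsilon_0$. For $V=I+X\in\mathcal M$ we have
$$X+X^H=B-X^HX.\tag{4}$$

*Step 1: Localization.* Let $x=\|X\|_1<\delta\le1/2$. Then $J(I+X)=\sum_jc_j+\phi(X)$, where $\phi(X)$ is $\sum_jc_j\mathrm{Re}X_{jj}$ plus the weighted absolute values of all other real coordinates. The function $\phi$ is sublinear and $\kappa$-Lipschitz. For skew-Hermitian $A$ it satisfies $\phi(A)\ge\|A\|_1/\kappa$.

Take $A=(X-X^H)/2$ and $Y=X-A-AX$. By (4), both $X-A$ and $Y$ have norm $O(\varepsilon+x^2)$. Consider the feasible curve
$$e^{-tA}V=I+(1-t)X+tY+O(t^2).$$
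The right derivative of $J$ along it is at most
$$-\phi(X)+\phi(Y)\le-x/\kappa+O(\varepsilon+x^2).$$
At a local minimum this forces $x=O(\varepsilon+x^2)$, so $x=O(\varepsilon)$ when $\delta$ is small.

Now let $V$ be a global minimum. Its columns $v_j$ are Euclidean unit vectors, so $\tau_j=\|v_j\|_1-1\ge0$. Comparison with any $V_T$ gives $\sum_j\tau_j\le\kappa^2\varepsilon$. Since $\|v_j\|_\infty\|v_j\|_1\ge1$, each $v_j$ is within $\ell_1$ distance $3\tau_j$ of a standard basis vector multiplied by $\pm1$ or $\pm\iota$. These basis vectors are distinct, because $|v_i^Hv_j|\le\varepsilon$. Hence $\|V-P\|_1\le3\kappa^2\varepsilon<\delta$ for some $P$, which proves (a).

*Step 2: Coordinates.* Let $V\in\mathcal M$ satisfy $\|X\|_1=O(\varepsilon)$, and fix any $T$. Call the slots outside $T$, together with the imaginary parts of the diagonal in the complex case, the *free coordinates*. On $L_T$, the linear map
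$$\Phi(Y)=\pi_T(V^HY+Y^HV)=Y+\pi_T(X^HY+Y^HX)$$
is within $O(\varepsilon)$ of the identity. By the implicit function theorem, the free coordinates form a smooth chart of $\mathcal M$ near $V$.

Vary one free coordinate, whose unit matrix is $E$, and hold the others fixed. Put $A=E-E^H$ for a slot and $A=E$ for a diagonal coordinate. Then $A$ is skew-Hermitian, and both $V'-A$ and $V''$ lie in $L_T$. Differentiating the constraint gives
$$\Phi(V'-A)=-\pi_T(X^HA+A^HX),\qquad\Phi(V'')=-2\pi_T(V'^HV').$$
The matrix $A^HA$ is diagonal, with one or two entries equal to 1 and the rest zero. Therefore
$$V'=A-\pi_T(X^HA+A^HX)+O(\varepsilon^2),\qquad V''=-A^HA+O(\varepsilon).\tag{5}$$

*Step 3: Concavity.* Assume (3), so that $(\sigma_aE_a)^H=\sigma_{\bar a}E_{\bar a}$ with $\sigma_a=\pm1$. Let $V\in\mathcal N$ be a local minimum. By (4) and Step 1,
$$\sigma_aV_a+\sigma_{\bar a}V_{\bar a}=|B_a|+O(\varepsilon^2)>0.$$
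We can thus choose $T$ with $\sigma_aV_a>0$ for all $a\in T$. Write $c(z)$ for the crest factor of the column containing a coordinate $z$. Near $V$,
$$J=\ell_T+\sum_{z\text{ free}}c(z)|z|,\qquad\ell_T(V)=\sum_jc_j\mathrm{Re}V_{jj}+\sum_{a\in T}c(a)\sigma_aV_a.\tag{6}$$

By (5), $\ell_T(V'')\le-1/\kappa+O(\varepsilon)<0$. Thus $J$ is strictly concave in each free coordinate on either side of zero. All free coordinates must then vanish at the local minimum, so $V=V_T$.

For every $T$, Lemma 1 and (3) give $\sigma_a(V_T)_a>0$ for $a\in T$. The matrices $V_T$ are therefore distinct, and (6) holds near each of them.

*Step 4: The test.* We examine the one-sided coordinate derivatives of (6) at $V_T$. For a diagonal coordinate, both equal $c_j+O(\varepsilon)>0$.

For $a=(i,j,u)\in T$, use the coordinate $z=\sigma_{\bar a}V_{\bar a}$. Here $A=\sigma_{\bar a}E_{\bar a}-\sigma_aE_a$ and $\ell_T(A)=-c_j$. The derivative toward negative $z$ is $c_i+c_j+O(\varepsilon)>0$. The derivative toward positive $z$ is
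$$\eta_a=c_i+\ell_T(V').$$
If all $\eta_a$ are positive, (6) shows that $V_T$ is a sharp local minimum. If some $\eta_a\le0$, strict concavity gives descent. Hence
$$V_T\text{ is a local minimum}\iff\eta_a>0\text{ for all }a\in T,\tag{7}$$
and (b) follows.

Let $\Lambda_T$ be the Hermitian matrix with diagonal entries $c_j$ and with the value $c(a)\sigma_a$ in each slot $a\in T$. Then $\ell_T(\pi_TM)=\frac12\langle\Lambda_T,M\rangle$ for Hermitian $M$. By (5) and Lemma 1,
$$\eta_a=c_i-c_j-\langle(\pi_TB)\Lambda_T,A\rangle+O(\varepsilon^2).$$
Up to the error term, this is (2) with $\Lambda_T$ in place of $\Lambda$.

Both $\eta_a$ and $h_a$ equal $c_i-c_j+O(\varepsilon)$. If all the $\eta_a$, or all the $h_a$, are positive on $T$, it follows that $c_j=\min(c_i,c_j)+O(\varepsilon)$ throughout $T$. In either case $\|\Lambda_T-\Lambda\|_\infty=O(\varepsilon)$, so $\eta_a=h_a+O(\varepsilon^2)$. Together with (7), this proves (c). ∎

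### A. Adaptive Algorithm

Each of these minima attracts the algorithm of [4], by the usual argument for sharp minima (compare [14]). The iteration is
$$W_{t+1}=\mathcal P(W_t-\mu_t\Gamma_t),$$
where $\mathcal P$ takes the unitary polar factor. Here $\Gamma_t$ is any subgradient of the total range, which is convex in the separator $W$ and has some Lipschitz constant $\gamma$.

Let $W_*$ be a sharp minimum with growth constant $\alpha$, and put $e_t=\|W_t-W_*\|_F$. Write $W_t-\mu_t\Gamma_t=W_{t+1}S$ in polar form, so that $\|S-I\|_2\le\mu_t\gamma$. With $U=W_{t+1}^HW_*$, we have
$$\|W_{t+1}S-W_*\|_F^2=e_{t+1}^2+\|S-I\|_F^2+\langle S-I,(I-U)^H(I-U)\rangle\ge(1-\mu_t\gamma)e_{t+1}^2.$$
Near $W_*$, the subgradient inequality bounds the left side by $e_t^2-2\mu_t\alpha e_t+\mu_t^2\gamma^2$. If also $e_t\le\alpha/\gamma$ and $\mu_t\gamma\le1/2$, we obtain
$$e_{t+1}^2\le e_t^2-\mu_t\alpha e_t+2\mu_t^2\gamma^2.$$
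Hence $W_t\to W_*$ whenever $e_0$ and $\sum_t\mu_t^2$ are small enough and $\sum_t\mu_t=\infty$.

## IV. THE NUMBER AND QUALITY OF THE MINIMA

We begin with unequal crest factors, where (3) is not needed.

**Theorem 2:** The constants in Theorem 1 can be chosen so that the following also holds. If $\varepsilon\le\varepsilon_0$ and $c_{j+1}-c_j>K\varepsilon$ for all $j<p$, then the only local minimum in $\mathcal N$ is lower triangular with positive diagonal. It is a global minimum. Its outputs are the Gram–Schmidt orthonormalization of $s_1,\dots,s_p$, so the source of least crest factor is recovered with no crosstalk.

*Proof:* Take $T=\{(i,j,u):i>j\}$, and suppose that a local minimum in $\mathcal N$ has free coordinate vector $z\ne0$. Move along $(1-t)z$ and apply (5).

To leading order, each free slot $(j,i,u)$ shrinks at a rate equal to its absolute value and has weight $c_i$. Its partner changes at the same rate and has the smaller weight $c_j$. Free diagonal coordinates simply shrink. The right derivative of $J$ is therefore at most
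$$-\min\{\kappa^{-1},\ \min_j(c_{j+1}-c_j)\}\,\|z\|_1+O(\varepsilon\|z\|_1)<0,$$
a contradiction. So $V_T$ is the only candidate, and Theorem 1(a) supplies a global minimum in $\mathcal N$. ∎

Sources drawn from a common constellation have nearly equal crest factors. The correlation terms in (2) then decide the outcome, and their sign matters greatly. Call a tournament *balanced* if its out-degrees differ by at most one.

**Theorem 3:** Let $p\ge3$ real or complex sources have equal ranges and covariance $R=(1-\rho)I+\rho\mathbf{11}^T$. There is $\rho_0(p)>0$ such that, for $0<|\rho|\le\rho_0(p)$, all local minima in $\mathcal N$ are real and sharp, and the following hold.

(a) If $\rho<0$, they are exactly the $p!$ matrices $V_T$ with $T$ transitive. All are global minima.

(b) If $\rho>0$, every balanced tournament gives a local minimum. Hence $\mathcal N$ contains at least $2^{p(p-1)/2}p^{-p/2}e^{-O(p)}$ local minima.

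(c) If $\rho>0$ and $p=2d+1$, then $\mathcal N$ contains exactly $(p-1)!$ global minima. Each corresponds to a cyclic ordering of the sources in which every output contains its own source and precisely the next $d$ sources.

*Proof:* See the Appendix.

For real sources, no admissible correlation pattern gives substantially more minima than (b).

**Theorem 4:** Fix $\kappa$. Among real problems of size $p$ that satisfy $\varepsilon\le\varepsilon_0$ and (3), the largest number of local minima in $\mathcal N$ is
$$2^{p(p-1)/2}\,p^{-p/2+o(p)}\qquad(p\to\infty).$$

*Proof:* See the Appendix.

We now return to the setting of [4], where the sources are uncorrelated and only their samples are not. Let $s(1),\dots,s(N)$ be independent copies of a zero mean vector with identity covariance. Assume that it takes finitely many values, whose convex hull is a box. Whitening uses $R=N^{-1}\sum_ks(k)s(k)^H$.

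Define the crosstalk $\mathcal I(G)=\sum_{i\ne j}|G_{ij}|^2$. Let $\mathcal I_*$ be its infimum over $G=VD$ with $V\in\mathcal N$. This is the error that whitening makes unavoidable.

**Theorem 5:** Fix $p$ and the source distribution, and let $N\to\infty$.

(a) Let the sources be independent, with $\mathrm Es_j^2=0$ if they are complex. With probability tending to one, all conclusions of Theorem 1 hold. Uniformly over the local minima in $\mathcal N$,
$$\mathcal I(G)/\mathcal I_*\to2\quad\text{in probability}.$$

(b) If the ranges $r_j$ are distinct, then with probability tending to one every global minimum recovers the source of least range with no crosstalk.

(c) For independent real sources of equal range, the probability that every balanced tournament gives a local minimum has a positive lower limit. For suitable uncorrelated but dependent real sources, this lower limit exceeds any prescribed number below $1/2$.

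*Proof:* All corners of the box are observed with probability tending to one. The matrix $\Xi_N=\sqrt N(R-I)$ converges in law to a centered Gaussian matrix $\Xi$. For $i\neq j$,
$$\sqrt NB_{ij}=-(\Xi_N)_{ij}+o_P(1),\qquad\sqrt N(c_j/r_j-1)=-\tfrac12(\Xi_N)_{jj}+o_P(1).\tag{8}$$
In particular $\varepsilon=O_P(N^{-1/2})$, and (b) follows from Theorem 2.

In (a), the $\Xi_{ij}$ with $i<j$ are independent standard normal variables, circular in the complex case. Thus (3) holds with probability tending to one. By Lemma 1, every $V_T$ has
$$\mathcal I(V_T)=\sum_{i<j}|B_{ij}|^2+O(\varepsilon^3).$$
The feasible point $(I+B)^{1/2}=I+B/2+O(\varepsilon^2)$ has half this value, up to $O(\varepsilon^3)$.

No point of $\mathcal N$ does better to this order, by the argument of [12]. Indeed, if $\mathcal I(V)\le\varepsilon^2$, the constraint gives $|B_{ij}|\le|V_{ij}|+|V_{ji}|+\varepsilon^2$. Hence $\mathcal I(V)\ge\frac12\sum_{i<j}|B_{ij}|^2-O(\varepsilon^3)$. Since $p$ is fixed and $D\to I$ in probability, (a) follows.

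For (c), let $\mathcal C$ be the set of symmetric $\Xi$ with positive off-diagonal entries for which the leading terms of (2), computed from (8), are positive on every arc of every balanced tournament. This is an open cone. By (9) in the Appendix, it contains $\mathbf{11}^T+tI$ for all real $t$. By Theorem 1(c), the lower limit in question is at least $\Pr(\Xi\in\mathcal C)$.

For independent sources, the diagonal of $\Xi$ is independent of its other entries. The support of $\Xi$ therefore contains $\mathbf{11}^T-I$, and $\Pr(\Xi\in\mathcal C)>0$.

For the dependent example, fix a small $\theta>0$ and draw $s$ as follows:

- With probability $\theta$, take $\pm\mathbf 1$ with a fair sign.
- With probability $\theta^2$, take a uniformly random point of $\{\pm1\}^p$.
- Otherwise take $\omega(e_i-e_j)$ for a uniformly random ordered pair of distinct standard basis vectors, where $\omega^2=\binom p2\theta/(1-\theta-\theta^2)$.

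These sources are uncorrelated, have equal variances, and have convex support $[-1,1]^p$. Any two entries of $ss^T$ have covariance $\theta+O(\theta^2)$. Thus, as $\theta\to0$, a positive multiple of $\Xi$ converges in law to $g\mathbf{11}^T$ with $g$ standard normal. Scaling the sources to unit variance does not affect this conclusion. Hence $\liminf_{\theta\to0}\Pr(\Xi\in\mathcal C)\ge1/2$. ∎

For independent real binary sources, the variance formula in [13] gives $1/(4N)$ per crosstalk coefficient for symmetric FastICA, which meets the whitening bound. The range and kurtosis algorithms thus share the stationary points found in [4] under exact whitening, yet differ by 3 dB on these sources under sample whitening.

## V. CONCLUSION

Whitening forces every correlated pair of sources to leak. For weak nondegenerate correlation, total range minimization sends each real component of this leakage entirely in one direction. This explains the exact recovery of the source with the least crest factor, the factor of two in crosstalk, and the splitting of one separator into as many as $2^{p(p-1)/2}p^{-p/2+o(p)}$ attracting minima in the real case.

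The results cover all global minima in this regime, but say nothing about local minima far from every separator. The worst case count for complex sources and the typical count for many independent binary sources remain open.

## APPENDIX

### Proof of Theorem 3

Implied constants in expansions in $b$ may now depend on $p$. We scale so that $c_j=1$. Then
$$B=-b(\mathbf{11}^T-I),\qquad b=\frac{\rho}{1+(p-2)\rho}.$$

*Reduction to real matrices.* Let $V=V_R+\iota V_I\in\mathcal N$ be a local minimum. Since $V^HV$ is real, $S=V_IV_R^{-1}$ is symmetric. Also $\|S\|_1=O(|b|)$ by Theorem 1(a). The feasible curve
$$e^{-\iota tS}V=V_R+tSV_I+\iota(1-t)V_I+O(t^2)$$
decreases $J$ unless $V_I=0$.

Conversely, let $V$ be real, with $A$ real skew-symmetric and $S$ real symmetric. The directional derivative of $J$ along $(A+\iota S)V$ equals that along $AV$ plus $\|SV\|_1$. So a sharp real minimum remains sharp in the complex problem. It suffices to treat the real problem, where (3) holds for small $b\ne0$.

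Let $d_i$ be the out-degree of $i$ in $T$. For an arc $i\to j$, formula (2) gives
$$h_{ij}=|b|(d_i-d_j)\ \text{ if }b<0,\qquad h_{ij}=b(2-d_i+d_j)\ \text{ if }b>0.\tag{9}$$

*Part (a).* Transitive tournaments pass the test by (9), and they have equal cost by symmetry. It remains to exclude tournaments with a directed cycle. Since (9) can vanish for these, we use the exact criterion (7).

Suppose that all $\eta_{ij}>0$. Put $Z_{ji}=\eta_{ij}$ for $i\to j$, with zeros elsewhere. By the definition of $\eta$, the matrix $\mathbf{11}^T-Z$ is orthogonal to every tangent vector $AV$ at $V=V_T$. Hence $(\mathbf{11}^T-Z)V^T$ is symmetric. With $v=V\mathbf 1$, this says that for $i\to j$,
$$v_i-v_j=\eta_{ij}V_{ii}+\sum_{k:\,i\to k\to j}\eta_{kj}V_{ik}-\sum_{k:\,j\to k\to i}\eta_{ki}V_{jk}.$$

Let $\eta_*$ be the largest value of $\eta$ on an arc that lies on a directed cycle. If $i\to j$ lies on a cycle, so does every arc whose $\eta$ appears above. For such arcs, $v_i-v_j=\eta_{ij}+O(|b|\eta_*)$. Summing around a cycle through a maximizing arc gives $0\ge\eta_*(1-O(|b|))>0$, a contradiction.

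*Part (b).* By (9), a balanced tournament has $h_{ij}\ge b$ on every arc, so Theorem 1(c) applies. For odd $p$, McKay [15] proved that the number of labeled regular tournaments is
$$(1+o(1))\left(\frac{2^{p+1}}{\pi p}\right)^{(p-1)/2}\left(\frac pe\right)^{1/2}.$$
For even $p$, deleting the last vertex maps regular tournaments on $p+1$ vertices injectively to balanced ones on $p$ vertices. The stated count follows.

*Part (c).* By Theorem 1, it suffices to compare the costs $J(V_T)$. Write $V=V_T=\mathrm{diag}(g)-Y$, where $Y$ is positive on the arcs and zero elsewhere. The constraint reads
$$g_j^2=1-(Y^TY)_{jj},\qquad g_iY_{ij}=b+(Y^TY)_{ij}\quad(i\to j).\tag{10}$$
It also gives $\|V\mathbf 1\|_2^2=p\lambda^2$, where $\lambda=\sqrt{1-2db}$. Therefore
$$J(V)=2\,\mathrm{tr}\,V-\mathbf 1^TV\mathbf 1=2\,\mathrm{tr}\,V-p\lambda+\frac{\|V\mathbf 1-\lambda\mathbf 1\|_2^2}{2\lambda}.\tag{11}$$

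To second order, the only part of (11) that depends on $T$ is $\frac12b^2\sum_i(d_i-d)^2$. A global minimum therefore has $T$ regular. Regular tournaments tie through third order, so we expand further.

Let $T$ be regular, and let $n_{ij}$ be the number of common in-neighbors of $i$ and $j$. From (10), $g_j=1-db^2/2+O(b^3)$, and on each arc
$$Y_{ij}=b+b^2n_{ij}+b^3w_{ij}+O(b^4),\qquad w_{ij}=\frac d2+\sum_{k:\,k\to i,\,k\to j}(n_{ki}+n_{kj}).$$

The sum $\sum_{j:\,i\to j}n_{ij}$ counts the arcs from the in-neighbors of $i$ to its out-neighbors. Those out-neighbors receive $d^2$ arcs in total. Of these, $d$ come from $i$ and $\binom d2$ come from one another. The sum is therefore $\binom d2$ for every $i$. This has two consequences:

- The row sums of $V$ agree up to $O(b^3)$. Their root mean square is $\lambda$, so the last term of (11) is $O(b^6)$.
- The sums over all arcs, $\sum n_{ij}$ and $\sum w_{ij}=pd^2/2+(d-1)\sum n_{ij}$, do not depend on the regular tournament.

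Finally, (10) gives $2\,\mathrm{tr}\,V=2p-\|Y\|_F^2-pd^2b^4/4+O(b^5)$. Hence, for a function $F$ that is the same for all regular $T$,
$$J(V_T)=F(b)-b^4\sum_{i\to j}n_{ij}^2+O(b^5).\tag{12}$$

For fixed $j$, the numbers $n_{ij}$ with $i\to j$ are the in-degrees of the subtournament on the in-neighbors of $j$. That subtournament has $\binom d3-\sum_{i:\,i\to j}\binom{n_{ij}}2$ cyclic triples. Thus $\sum_{i:\,i\to j}n_{ij}^2$ is largest exactly when it is transitive.

The cyclic tournaments described in (c) have this property at every $j$. They are the only regular tournaments that do. This is a form of the classical description of locally transitive tournaments [16], and we include a short proof. The case $d=1$ is trivial, so let $d\ge2$.

List the in-neighbors of $j$ as $u_1,\dots,u_d$, with each vertex pointing to all earlier ones, and put $f(j)=u_1$. The vertex $u_d$ points to $j,u_1,\dots,u_{d-1}$, and hence to no other vertex. The in-neighbors of $u_1$ are $u_2,\dots,u_d$ and one further vertex $w\ne j$. Necessarily $w\to u_d$, so the list of $f(j)$ is $u_2,\dots,u_d,w$.

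By induction, the in-neighbors of every $j$ are $f(j),\dots,f^d(j)$. A cycle of $f$ with $q$ vertices is thus closed under taking in-neighbors. This gives $qd=\binom q2$, so $q=p$, and $T$ has the stated form.

The $p$-cycle $f$ and the tournament $T$ determine each other, so there are $(p-1)!$ such tournaments. They have equal cost by symmetry, and by (12) every other regular tournament costs more for small $b$. ∎

### Proof of Theorem 4

The lower bound is Theorem 3(b). For the upper bound, we show that a uniformly random tournament gives a local minimum with probability at most $p^{-p/2+o(p)}$. For real sources, (2) reads
$$h_{ki}=c_k-c_i+\sigma_{ki}\Big(\sum_{j:\,k\to j}B_{kj}\Lambda_{ji}-\sum_{j:\,i\to j}B_{ij}\Lambda_{jk}\Big)=-h_{ik}.\tag{13}$$
Every entry of $\Lambda$ has magnitude between $\kappa^{-1}$ and $\kappa$. We will extract from (13) one independent test for almost every vertex.

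*Choice of a threshold.* Let $p$ be large, and put
$$n=\lfloor p/\ln p\rfloor,\qquad q=\lceil\log_2p\rceil,\qquad\Delta=\lceil4pq/n\rceil=O(\ln^2p).$$
Give the edge $kj$ the weight $|B_{kj}|$, and let $\beta_k$ be the $2n$-th largest weight at $k$. Let $S_0$ consist of $n$ vertices with the smallest $\beta_k$, and put $\beta=\max_{k\in S_0}\beta_k$.

Call an edge *light* if its weight is at most $\beta$, and *heavy* if its weight is at least $\beta$. By (3) and Theorem 1(c), every arc $k\to i$ of a local minimum satisfies
$$h_{ki}>-\beta.\tag{14}$$

Each vertex outside $S_0$ has at least $n$ heavy edges to other vertices outside $S_0$. Select vertices outside $S_0$ independently with probability $1/\ln p$. By Chernoff's bound, some selection $S_1$ has at most $2p/\ln p$ elements and receives at least $n/(2\ln p)$ heavy edges from every vertex outside $S_0$.

Each vertex of $S_0$ has fewer than $2n$ edges that are not light. Hence at most $4n$ vertices have more than $n/2$ such edges into $S_0$. Let $S_2$ be the set of vertices outside $S_0\cup S_1$ that have at least $n/2$ light edges into $S_0$. Then $|S_2|=p-o(p)$.

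*Choice of test edges.* For each $k\in S_2$, choose $q$ light *test edges* into $S_0$, so that no vertex of $S_0$ receives more than $\Delta$ of them. A greedy choice succeeds, because at most $pq/\Delta\le n/4$ vertices of $S_0$ can ever be saturated.

*Independent tests.* Orient all edges independently and uniformly. Condition on all orientations except those of the test edges and of the edges between $S_2$ and $S_1$.

For a test edge $ki$ with $k\in S_2$, let $\tilde h_{ki}$ be (13) with the terms of all test edges deleted. Then
$$|h_{ki}-\tilde h_{ki}|\le2\kappa\Delta\beta.$$
Under the conditioning, $\tilde h_{ki}$ depends only on the edges between $k$ and $S_1$. It is a constant plus a sum of independent terms. At least $n/(2\ln p)$ of these terms take two equally likely values at distance at least $\beta/\kappa$.

We use Erdős's form of the Littlewood–Offord lemma [17]. If each of $m$ independent terms takes two equally likely values at distance at least $t$, then their sum lies in a given open interval of length $t$ with probability at most $\binom m{\lfloor m/2\rfloor}2^{-m}\le m^{-1/2}$. It follows that
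$$\Pr\big(|\tilde h_{ki}|\le(2\kappa\Delta+1)\beta\big)=O\big(\Delta\sqrt{\ln p/n}\big)=O(\ln^3p/\sqrt p).\tag{15}$$
Outside the event in (15), condition (14) forces the orientation of the edge $ki$ according to the sign of $\tilde h_{ki}$.

Let $\mathcal E_k$ be the event that either some test edge of $k$ satisfies the inequality in (15), or all $q$ of them have their forced orientations. The test edges are independent of the values $\tilde h_{ki}$, so
$$\Pr(\mathcal E_k)\le O(q\ln^3p/\sqrt p)+2^{-q}=p^{-1/2+o(1)}.$$

For different $k\in S_2$, these events depend on disjoint sets of unconditioned edges, and so they are conditionally independent. A local minimum requires all of them. Its probability is thus at most $p^{-(1/2-o(1))|S_2|}=p^{-p/2+o(p)}$. Multiplying by the number $2^{p(p-1)/2}$ of tournaments completes the proof. ∎
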